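# Quadratic Hypothesis Size Is Necessary for Query Learning of Strict Deterministic Linear Languages without a Representative Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tajima and Kotani learn strict deterministic linear languages from membership queries, equivalence queries and a representative sample. When the sample has one word per rule, their hypotheses have size linear in the size $n$ of the target grammar, up to factors that depend on the alphabet and the word length. We show that this is impossible without the sample. We consider exact learning in which every hypothesis is a strict deterministic linear grammar, and we write $m$ for the length of the longest counterexample so far. For all fixed $\eta>0$ and $d$, a learner whose hypotheses have $O(n^{2-\eta}m^d)$ nonterminals needs $2^{n^{\Omega(1)}}$ queries. This holds over three letters, for randomized learners with unlimited computation, and with counterexamples of length at most $n$. The exponent 2 is the best possible, since size $O(n^2m^4)$ can be attained in polynomial time. With a representative sample, polynomially many queries and hypotheses of size at most $n$ are enough if computation is unlimited.

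**Keywords:** learning via queries, linear language, representative sample, hypothesis size, lower bound.

## 1 Introduction

Angluin's algorithm [2] learns a regular language from membership and equivalence queries, and no hypothesis it makes is larger than the minimal automaton. A representative sample [1], which is a set of positive examples using every rule of the target, is another source of information for a learner.

Tajima and Kotani [10] combine the two for strict deterministic linear grammars. These grammars correspond to deterministic machines that read a word from both ends, whose languages are also known as 2detLIN [8]. Given a sample $R$ with words of length at most $l$, their hypotheses have at most $|R|\,l(l+1)/2$ nonterminals. One word per rule is enough for $R$, so this is linear in the size of the target. It is natural to ask whether the sample can be dropped from this result, as it can for regular languages.

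Related classes have been learned without a sample by using hypotheses outside the class. Shirakawa and Yokomori [9] learn c-deterministic grammars with context-free hypotheses. Yokomori [11] learns deterministic two-tape automata with nondeterministic ones. For hypotheses inside the class, the number of queries is governed by certificates, as shown by Hellerstein et al. [7] and Hegedüs [6]. We know of no earlier lower bound on the hypothesis size needed for strict deterministic linear grammars.

In this paper, we determine the exponent of that size. Let $n$ be the size of the target and $m$ the length of the longest counterexample so far. We consider exact learning with strict deterministic linear hypotheses and no sample.

- Hypotheses of size $O(n^{2-\eta}m^d)$ force $2^{n^{\Omega(1)}}$ queries. Even size $O(n^2m^d/\log^{3d+40}n)$ forces $n^{\Omega(\log n)}$ queries (Theorem 1 and Corollary 1).
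- The exponent cannot be raised, because size $96n^2m^4$ is attained in polynomial time (Theorem 3).

With a sample, size $n$ is enough for polynomially many queries (Theorem 2). Thus a representative sample lowers the exponent from exactly 2 to 1.

The source of the lower bound is the choice that each nonterminal makes between the two ends of the word. We construct a language for which every way of making these choices needs about $n^2$ nonterminals. However, each of exponentially many fixed ways needs only about $n$, except on a set of words of its own. The final step is a standard adversary argument [3, 7]. The construction resembles the separation between adaptive and oblivious adversaries for on-line algorithms [4].

## 2 Preliminaries

The empty word is $\varepsilon$, and the reversal of $w$ is $w^R$.

**Definition 1 ([10]).** A grammar $G=(V,\Sigma,P,S)$ is *strict deterministic linear* if its rules have the forms $A\to aB$, $A\to Ba$ and $A\to a$, and each nonterminal $A$ has one of two *sides*.

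- A *left* nonterminal has no rule $A\to Ba$, and at most one rule $A\to aB$ for each $a\in\Sigma$.
- A *right* nonterminal has no rule $A\to aB$, and at most one rule $A\to Ba$ for each $a\in\Sigma$.

As in the example of [10], rules $A\to a$ are allowed on both sides. From now on, "grammar" means a grammar of this kind. Its *size* is $|V|$, so it has at most $2|\Sigma||V|$ rules. The set of words derived from $A$ is $L(A)$.

A *context* is a pair $c=(u,v)$ of words, and its length is $|c|=|u|+|v|$. Its *left children* are the contexts $(ua,v)$ and its *right children* are the contexts $(u,av)$, for $a\in\Sigma$. Its *residual* in a language $L$ is

$$L[c]=\{w\in\Sigma^+ \mid uwv\in L\}.$$

If $A$ is left and $w\neq\varepsilon$, then $aw\in L(A)$ holds iff there is a rule $A\to aB$ with $w\in L(B)$. The symmetric statement holds for right nonterminals. By induction,

$$S\Rightarrow^* uAv \quad\text{implies}\quad L(A)=L(G)[(u,v)]. \tag{1}$$

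We also describe grammars as deterministic *machines*. Each state deletes one letter from the end of the input given by its side, and moves to a new state. A word is accepted if the state is accepting when nothing remains. To obtain a grammar, turn each transition into a rule $A\to aB$ or $A\to Ba$, and add $A\to a$ when $B$ is accepting. This grammar generates the nonempty accepted words and has one nonterminal per state.

A *membership query* asks whether a word is in the target language $L$. An *equivalence query* submits a grammar $G$, called a hypothesis. The answer is "yes" if $L(G)=L$, and otherwise a counterexample from the symmetric difference. Let $n$ be the least size of a grammar for $L$. Let $m$ be the length of the longest counterexample received so far, with $m=1$ at the start.

**Definition 2.** A learner has *size bound* $h$ if, in every run, each hypothesis has size at most $h(n,m)$. It is a *polynomial-query learner* if, for every target and teacher, it outputs a grammar for $L$ with probability at least $2/3$, and the number of queries asked is at all times polynomial in $n$, $m$ and $|\Sigma|$.

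## 3 The Hard Languages

Fix $k,t\ge1$ and put $\ell=(t+3)k+t$. A *full tape* is a binary word of length $\ell$, divided as

$$x_0\;\; x_1f_1\;\; x_2f_2\;\cdots\; x_tf_t\;\; x_{t+1}\;\; x_{t+2}.$$

Each *block* $x_i$ has $k$ bits, and each *flag* $f_i$ is one bit. The $j$-th bit of block $i$ is $x_{i,j}$, and we say that it lies in *column* $j$. A *tape* is a prefix of a full tape that contains block 0. For a tape $x$ we define the following numbers.

- $\mathrm{last}(x,j)$ is the largest $i$ such that $x_{i,j}$ is present.
- $\mathrm{flag}(x)$ is the largest $i$ such that flag $i$ is present and equal to 1, or 0 if there is none.
- $\mathrm{err}(x)$ is the largest $j$ such that $x_{i,j}\neq x_{0,j}$ for some present bit with $i\le t+1$, or 0 if there is none.

A word over $\{0,1,\#\}$ is *well formed* if it has the form

$$x\,\#\,\alpha\,\#\,y^R,$$

where $x$ and $y$ are tapes with $x_0=y_0$, and the *address* $\alpha$ is a code of $\lceil\log_2 2k\rceil$ bits naming one of the two tapes and one column. Every well-formed word has length at most $3\ell$.

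**Definition 3.** Suppose that $\alpha$ names the tape $z$ and the column $j$. Let $z'$ be the other tape, and let $i=\mathrm{last}(z,j)$. The *addressed bit* is $z_{i,j}$. It is *enabled* if one of the following holds.

1. $i\le t$, $\ \mathrm{err}(z')=0$, and $\max\{\mathrm{flag}(x),\mathrm{flag}(y)\}=i$.
2. $i=t+1$ and $\mathrm{err}(z')<j$.
3. $i=t+2$.

The language $L_*$ consists of the well-formed words whose addressed bit is enabled and equal to 1.

A machine that reaches the end of one full tape must remember its last $k$ bits. It must also remember $k$ bits about the other tape, unless it knows that the bits read there are disabled. A flag 1 gives this knowledge to a machine that has not yet entered the corresponding block of the other tape. We first show that every fixed grammar can be made to see these flags too late.

**Lemma 1.** *If $G$ agrees with $L_*$ on all words of length at most $3\ell$, then $G$ has size at least $4^k/(2\ell)$.*

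*Proof.* For $s,r\in\{0,1\}^k$, we construct a derivation $S\Rightarrow^*uAv^R$, starting from $u=v=\varepsilon$. If the current nonterminal is left, we append one bit to $u$. If it is right, we append one bit to $v$. The bits are chosen as follows.

- Blocks $0,\dots,t+1$ are equal to $s$ in both words.
- Block $t+2$ is $r$ in $u$ and $r\oplus s$ in $v$.
- Flag $i$ is 0 in the word that reaches it first, and 1 in the other.

We stop as soon as $u$ or $v$ is a full tape.

The rule needed in each step exists. Indeed, after the bit is appended, one of $u,v$ is still not full. Complete that word to a full tape ending in 1, complete the other to a tape, use $s$ as block 0 in both, and address the final 1. This gives a word $uwv^R\in L_*$ with $w\ne\varepsilon$. Since $G$ generates it, (1) shows that the rule exists.

Consider the end of the construction, and put $W=L_*[(u,v^R)]$. By (1),

$$W=\{w\in L(A)\mid |u|+|w|+|v|\le3\ell\}.$$

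Hence the triple $(A,|u|,|v|)$ determines $W$. Exactly one of $u,v$ is full, so there are at most $2\ell$ pairs $(|u|,|v|)$. It remains to show that $W$, $|u|$ and $|v|$ determine $(s,r)$.

Suppose that $u$ is full. For $w\in W$, the tapes of $uwv^R$ are $x=u$ and an extension $y$ of $v$. The address and the length of $y$ can be read from $w$ and $|v|$. By condition 3, $r_j=1$ holds iff some $w\in W$ addresses column $j$ of $x$. Thus $r$ is determined.

Fix a column $j$. Let $i$ be the last block in which $v$ has a bit in column $j$, with $i=0$ if there is none. This number depends only on $|v|$ and $j$. Put $b=r_j\oplus s_j$ if $i=t+2$, and $b=s_j$ otherwise. We claim that

> $b=1$ iff some $w\in W$ addresses column $j$ of $y$ and has $\mathrm{last}(y,j)=i$.

For such a $w$, the addressed bit is $b$. When $i=0$, this follows from $y_0=x_0=s$. Hence $b=1$.

Conversely, let $b=1$, and choose $y$ as follows.

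- If $|v|<k$, take $y=s$.
- If $1\le i\le t$ and $v$ lacks flag $i$, complete block $i$ to $s$ and append the flag 1.
- Otherwise, take $y=v$.

Then $\mathrm{last}(y,j)=i$ and $\mathrm{err}(x)=0$. So the addressed bit is enabled if $i>t$.

Let $i\le t$. Neither $v$ nor $y$ contains a flag with index greater than $i$. Therefore $u$ reached all these flags first, and they are 0 in $u$. If $i\ge1$, then flag $i$ is 1 on one of the tapes: either both $u$ and $v$ contain it, or we have appended it. Thus $\max\{\mathrm{flag}(x),\mathrm{flag}(y)\}=i$, and the addressed bit is enabled. This proves the claim.

So $b$ is determined, and hence so is $s_j$. If $v$ is full, the symmetric argument first recovers $r\oplus s$, and then $s_j$ or $r_j$ for every $j$. In both cases we recover $(s,r)$, which gives $2\ell|V|\ge4^k$. □

Next, we remove a set of words from $L_*$ so that about $2^k$ nonterminals are enough.

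**Definition 4.** A *key* $\kappa$ names one of the two tapes, $\kappa_i$, for each $i=1,\dots,t$. Let $D_\kappa$ be the set of well-formed words such that, for every $i=1,\dots,t$:

- both tapes contain block $i$ and flag $i$, and $x_i=y_i=x_0$;
- flag $i$ is 0 on the tape $\kappa_i$ and 1 on the other tape.

We put $L_\kappa=L_*\setminus D_\kappa$.

The $2^t$ sets $D_\kappa$ are pairwise disjoint. Each of them meets $L_*$, by condition 3 of Definition 3. Hence the languages $L_\kappa$ are pairwise distinct.

**Lemma 2.** *There is an absolute constant $c_0\ge3$ such that every $L_\kappa$ has a grammar of size at most $c_0\,2^k\ell^6$.*

*Proof.* We describe a machine. It reads $x$ and the first $\#$ from the left. It reads $y$ and the second $\#$ from the right. Its state contains one register $g\in\{0,1\}^k$ and the following control data:

- the number of bits read on each tape;
- the value of $\mathrm{err}$ for the part read of each tape;
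- the largest index of a flag 1 read so far;
- the part of the address read so far;
- a constant number of further bits.

These data take $O(\ell^2k^2tk)=O(\ell^6)$ values. They are enough to check the format of the word, and the equality $x_0=y_0$ is checked in Phase 1. So we consider only well-formed inputs below.

**[Phase 1.]** Read $x_0$ and $y_0$ alternately, bit by bit, and reject if they differ. Store their common value $s$ in $g$.

**[Phase 2.]** For $i=1,\dots,t$, read block $i$ and flag $i$ of the tape $\kappa_i$, and then block $i$ and flag $i$ of the other tape. Leave this phase at the first of the following events, and call one tape the *leader*.

- (a) A symbol $\#$ is read. The tape that it ends is the leader.
- (b) A block bit differs from the bit of $g$ in its column. Its tape is the leader, and this bit becomes the first bit processed in Phase 3.
- (c) Flag $i$ of the tape $\kappa_i$ is 1. This tape is the leader.
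- (d) Flag $i$ is 0 on both tapes. The tape $\kappa_i$ is the leader.

If no event occurs, reject. This happens exactly for the inputs in $D_\kappa$. For every other input we must decide membership in $L_*$. By symmetry, assume that $x$ is the leader.

**[Phase 3.]** Read the rest of $x$, including its $\#$. After event (a), this phase is empty. Let $\rho$, initially 0, be the value of $\mathrm{err}$ for the processed part of $x$. Each block bit $x_{i,j}$ is processed in two steps.

1. If $i\le t+1$, $j>\rho$ and $x_{i,j}\ne g_j$, set $\rho:=j$, and *advance* $y$ until $y_{t+1,j}$ or the $\#$ of $y$ has been read.
2. In every case, set $g_j:=x_{i,j}$.

The following statements hold initially and after each processed bit.

- (I1) For every $j$, $g_j$ is the last processed bit of $x$ in column $j$. In particular, $g_j=s_j$ if $j>\rho$ and $x_{t+2,j}$ has not been processed.
- (I2) If $\rho=0$, nothing of $y$ has been read since Phase 2. If $\rho>0$, then $y$ has been read exactly through $y_{t+1,\rho}$, or through its $\#$ if that bit is absent. In particular, every unread block bit of $y$ in blocks $1,\dots,t+1$ lies in a column greater than $\rho$.

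By (I1), step 1 updates $\rho$ correctly. An advance takes place before step 2 and before $x$ enters block $t+2$. By (I2), it reads block bits only in columns greater than the old value of $\rho$. By (I1), $g$ agrees with $s$ in those columns. Hence the machine also maintains the value of $\mathrm{err}$ for the part of $y$ that it has read. Both statements are preserved.

**[Phase 4.]** Read the address from the side of the leader, and then read what remains of $y$ and its $\#$. Now $\rho=\mathrm{err}(x)$. The flags and the values of $\mathrm{last}$ are known at the end from the control data. Let $j$ be the addressed column.

Suppose that $x$ is addressed. The addressed bit is $g_j$. Let $i=\mathrm{last}(x,j)$.

- If $i=t+2$, the bit is enabled.
- If $i=t+1$, we must test $\mathrm{err}(y)<j$, which concerns only columns at least $j$. The tape $x$ has no bit of block $t+2$ in these columns. By (I1) and (I2), the remaining bits of $y$ that matter can be compared with $g$.
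- If $i\le t$, we must test $\mathrm{err}(y)=0$. The tape $x$ has no bit of block $t+2$ at all. Again the remaining bits of $y$ that matter can be compared with $g$.

Suppose that $y$ is addressed. The control data determine whether the addressed bit is enabled. If this bit is read in Phase 4, the machine has it, since it keeps the latest bit of column $j$. If it was read earlier, the machine uses $g_j$ in its place. We check that this is correct.

After event (a), we have $g=s$, and all block bits read earlier agree with $s$. So $g_j$ is the right value. After the other events, an addressed bit that was read earlier is not enabled, so its value does not matter:

- If $\rho>0$, then by (I2) the bit lies in a block at most $t$, or it is $y_{t+1,j}$ with $j\le\rho$. Conditions 1 and 2 of Definition 3 fail. This case includes event (b).
- If $\rho=0$ and event (c) occurred in round $i$, the bit lies in a block less than $i$, while $\mathrm{flag}(x)\ge i$.
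- If $\rho=0$ and event (d) occurred in round $i$, then $y$ had been read exactly through flag $i$. The addressed bit is the last one of its column, so it lies in block $i$. Flag $i$ is 0 on both tapes, so $\max\{\mathrm{flag}(x),\mathrm{flag}(y)\}\ne i$.

Thus the machine accepts exactly $L_\kappa$. □

## 4 Queries and the Lower Bound

Lemma 1 allows a teacher to answer according to $L_*$ as long as the hypotheses are small. Each answer then excludes at most one of the languages $L_\kappa$.

**Theorem 1.** *Let $k,t\ge1$, $\ell=(t+3)k+t$ and $N=c_02^k\ell^6$. Consider a learner, possibly randomized, with a nondecreasing size bound $h$ such that*

$$h(N,3\ell)<\frac{4^k}{2\ell}.$$

*For every $q$, there are a finite target over three letters, of size at most $N$, and a teacher with the following property. With probability at least $1-(q+1)/2^t$, the learner does not output a correct grammar within $q$ queries, and none of the first $q$ answers is a counterexample longer than $3\ell$.*

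*Proof.* Call a grammar *small* if its size is less than $4^k/(2\ell)$. For a small $G$, let $w_G$ be the first word, in length-lexicographic order, on which $G$ and $L_*$ disagree. By Lemma 1, this word exists and $|w_G|\le3\ell$.

The teacher for $L_\kappa$ returns $w_G$ whenever $G$ is small and $w_G\notin D_\kappa$. This is a valid counterexample. In all other cases it gives a fixed correct answer.

Fix the random choices of the learner. In the *reference run*, we answer membership queries according to $L_*$, and we answer a small hypothesis $G$ by $w_G$. We stop this run if the learner halts, submits a hypothesis that is not small, or asks a $(q+1)$-th query.

Each answered query concerns one word, namely the queried word or the counterexample. Call $\kappa$ *exposed* if one of these words lies in $D_\kappa$, or if the run ends with an output generating $L_\kappa$. The sets $D_\kappa$ are disjoint and the languages $L_\kappa$ are distinct. Therefore at most $q+1$ keys are exposed.

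If $\kappa$ is not exposed, the run against the teacher for $L_\kappa$ follows the reference run. Its target has size at most $N$, and its counterexamples have length at most $3\ell$. By the size bound, it cannot stop at a hypothesis that is not small. So the learner does not output a correct grammar within $q$ queries.

Averaging over the random choices, some key is exposed with probability at most $(q+1)/2^t$. We take this key. □

**Corollary 1.** *Fix $0<\eta\le1$ and $d\ge0$. In each statement below, the learner fails to finish correctly within the given number of queries with probability at least $1/2$, on some target over three letters of size at most $n$, while the counterexamples it receives have length at most $n$.*

1. *With size bound $O(n^{2-\eta}m^d)$, this holds for $2^{n^\delta}$ queries and all large $n$, where $\delta=\eta/(30+2d)$.*
2. *With size bound $O(n^2m^d/\log^{3d+40}(n+1))$, this holds for $n^{\Omega(\log n)}$ queries and infinitely many $n$.*

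*Proof.* We apply Theorem 1 with $q=2^{t-1}-1$, and use $\ell\le5kt$ and $3\ell\le N$. Both size bounds are within a constant factor of nondecreasing functions.

For statement 1, take $k=\lfloor\log_4n\rfloor$ and $t=\lfloor2^{\eta k/(14+d)}\rfloor$. Then $\ell^{13+d}=o(2^{\eta k})$, and so

$$h(N,3\ell)=O(2^{(2-\eta)k}\ell^{12+d})=o(4^k/\ell).$$

For large $n$, we have $N\le4^k\le n$ and $q\ge2^{n^\delta}$.

For statement 2, take $t=k^2$ and $n=\lceil N\rceil$. Then $\ell\le5k^3$ and $\log N=\Theta(k)$, and so

$$h(N,3\ell)=O(4^k\ell^{12+d}/k^{3d+40})=o(4^k/\ell).$$

Finally, $q=2^{k^2-1}-1=n^{\Omega(\log n)}$. □

## 5 A Representative Sample

A finite set $R\subseteq L(G)$ is a *representative sample* for $G$ if every rule of $G$ is used in the derivation of some word of $R$. We show that such a sample removes the obstacle of Section 4. Part 1 of the next theorem is essentially the result of Tajima and Kotani [10]. Part 2 is a small modification of their method.

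Here and in Section 6, the learner keeps a finite set $T$ of nonempty test words, as in [2]. It is initially $\Sigma$, and it is always closed under nonempty factors. The *row* of a context $c$ is $L[c]\cap T$, which is found by membership queries. A context is *null* if its row is empty.

**Theorem 2.** *Suppose that the learner is given a representative sample $R$, with words of length at most $l$, for a target grammar of size $n$.*

1. *The target can be learned in time polynomial in $|R|$, $l$, $|\Sigma|$ and $m$, with hypotheses of size at most $1+|R|l^2$.*
2. *With unlimited computation, it can be learned with a number of queries polynomial in the same parameters, and with hypotheses of size at most $n$.*

*Proof.* Let $C$ consist of $(\varepsilon,\varepsilon)$ and all $(u,v)$ such that $uwv\in R$ for some $w\ne\varepsilon$. Then $|C|\le1+|R|l^2$. Call $Y\subseteq C$ *closed* if each $c\in Y$ can be given a side on which every non-null child has the same row as some member of $Y$.

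A closed set containing $(\varepsilon,\varepsilon)$ defines a hypothesis with this start symbol. Its rules lead from $c$ to a member with the row of the child, and it has the rule $c\to a$ for each letter $a\in L[c]$. By induction on $|w|$, the nonterminal $c$ derives $w\in T$ iff $w\in L[c]$.

Choose $(\varepsilon,\varepsilon)$ for the start symbol of the target. For each other nonterminal $A$ that occurs in a rule, choose a context in which $A$ occurs in the derivation of a word of $R$. By (1), these contexts form a closed set of size at most $n$, whatever $T$ is. For part 2, we use a smallest closed set containing $(\varepsilon,\varepsilon)$. For part 1, we use the largest closed set. It is obtained from $C$ by repeatedly deleting a member for which neither side works.

After a counterexample, we add its nonempty factors to $T$. The rules of the old hypothesis cannot all remain justified, since it would then be correct on the counterexample. So two contexts with equal rows have been separated, or a null context has become non-null. These contexts belong to $C$ or are children of its members. This can happen only $O(|\Sigma||C|)$ times. □

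A sample with one word per rule has at most $2|\Sigma|n$ words. For the languages $L_\kappa$, these words have length at most $3\ell$. With $t=k^2$, part 1 therefore learns them in polynomial time with hypotheses of size $N\log^{O(1)}N$. Without the sample, polynomially many queries require size $N^2/\log^{O(1)}N$ on the same languages.

## 6 The Learning Algorithm

We now show that the exponent 2 in the lower bound cannot be raised. The task is to keep the hypotheses within size $n^2$ times a polynomial in $m$, without a sample.

Fix a target grammar of size $n$ for $L$. A context is *principal* if its residual is $L(A)$ for some nonterminal $A$ of this grammar. The next lemma shows that, on one side of a context, few residuals can be reached without passing a principal context.

**Lemma 3.** *Let $r$ be a context with $|r|<m$ and $L[r]\ne\emptyset$. There are a side and a set $F$ of at most $nm$ languages with the following property. Let $r=c_0,c_1,\dots,c_p$, with $p\ge1$, be a sequence in which each context is a child of the preceding one on that side, and let $L[c_p]\ne\emptyset$. Then some $c_i$ with $i\ge1$ is principal, or $L[c_p]\in F$.*

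*Proof.* Let $r=(u,v)$. Take the longest derivation $S\Rightarrow^*u'Av'$ in the target grammar such that $u'$ is a prefix of $u$ and $v'$ is a suffix of $v$. Since $L[r]\ne\emptyset$, it does not stop for lack of a rule. Hence $A$ is left and $u'=u$, or $A$ is right and $v'=v$.

By symmetry, assume the former, and write $v=bv'$. We choose the left side. Let $F$ consist of the languages

$$\{w\in\Sigma^+\mid wb'\in L(B)\},$$

where $B$ is a nonterminal and $b'$ is a nonempty prefix of $b$.

Let $c_p=(ua_1\cdots a_p,v)$, and continue the derivation as long as it stays within $c_p$. Again no rule is missing. The first new step generates $a_1$. If, at some point after this step, all of $v$ has been generated, then the sentential form is $ua_1\cdots a_iBv$ with $i\ge1$. By (1), $c_i$ is principal. Otherwise the derivation stops at $ua_1\cdots a_pBv''$, where $v=b'v''$ and $b'$ is a nonempty prefix of $b$. By (1), $L[c_p]\in F$. □

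The learner grows a tree of contexts from each of a few *roots*. If both sides of a root give a wide tree, Lemma 3 shows that many paths pass through principal contexts. We record this by scores, and contexts with a high score become roots. This is a variant of the reweighting method for hitting sets [5].

The learner keeps a guess $\nu$ for $n$, initially 1, and we put $K=2\nu m$. Write $c\approx c'$ if $c$ and $c'$ have the same length and the same row. Besides $T$, the learner keeps a set $C$ of contexts with nonnegative scores. The score of a set of contexts is the sum of the scores of its members that lie in $C$.

**[Roots.]** The computation is divided into *stages*. At the start of a stage, the root set $H$ consists of $(\varepsilon,\varepsilon)$ and one member of each $\approx$-class of $C$ with score at least 1. Each $r\in H$ receives the side left and the tree $X_r=\{r\}$.

**[Trees construction.]** Suppose that $c\in X_r$ has length at most $m-2$, and that a child $c'$ of $c$ on the side of $r$ is non-null and not $\approx$ to any member of $H\cup X_r$. Then we add $c'$ to $X_r$ below $c$. We repeat this as long as possible.

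A tree *overflows* as soon as it has $K$ nodes of the same length. We call these nodes its *tips*. When the left tree of $r$ overflows, we save it, change the side of $r$ to right, and reset $X_r=\{r\}$. When the right tree also overflows, we make a *scoring* and start a new stage.

**[Scoring.]** For each of the two trees, we put every node $c\ne r$ into $C$, with score 0 if it is new. We then increase its score by $1/K$ times the number of tips in its subtree. The nodes of one length in one tree gain at most 1 in total. Hence one scoring adds at most $2m$ to the total score.

**[Hypothesis construction.]** The nonterminals are the pairs $(r,c)$ with $r\in H$ and $c\in X_r$. The side of $(r,c)$ is the side of $r$. The start symbol is the pair with $r=c=(\varepsilon,\varepsilon)$. We add $(r,c)\to a$ for each letter $a\in L[c]$.

Let $|c|\le m-2$, and let $c'$ be a non-null child of $c$ on the side of $r$, with letter $a$. There is a member $e\in H\cup X_r$ with $e\approx c'$. It is unique, because these members are pairwise inequivalent when they are chosen and remain so as $T$ grows. We add the rule that generates $a$ on that side and leads to $(r,e)$ if $e\in X_r$, or to $(e,e)$ otherwise.

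Fig. 1 shows the whole algorithm.

```
ν := 1;  m := 1;
restart:  T := Σ;  C := ∅;  count := 0;
stage:    choose the roots and initialize their trees;
grow:     construct the trees;
          if both trees of some root overflow then
              make a scoring;  count := count + 1;
              if count = 6νm then ν := 2ν and go to restart;
              go to stage;
          construct the hypothesis and ask an equivalence query;
          if the answer is "yes" then output the hypothesis and halt;
          let w be the counterexample;
          if |w| > m then m := |w| and go to restart;
          add all nonempty factors of w to T;
          if the relation ≈ on C has changed then go to stage;
          go to grow;
```

**Fig. 1.** The learning algorithm with hypotheses of quadratic size

**Lemma 4.** *If $\nu\ge n$, fewer than $6\nu m$ scorings occur before the next restart. Consequently, $\nu<2n$ always holds.*

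*Proof.* Write $c\equiv c'$ if $c$ and $c'$ have the same length and the same residual. This relation refines $\approx$ and does not depend on $T$. All contexts in the trees have length less than $m$, so the principal ones lie in at most $nm$ classes of $\equiv$.

We first show that every $\equiv$-class has score less than 3. Let $c$ be a non-root node of a tree that is being scored. It is not $\approx$ to any member of $H$. The set $C$ and its partition by $\approx$ have not changed during the stage. If the $\equiv$-class of $c$ already had score at least 1, its members in $C$ would lie in an $\approx$-class represented in $H$. That representative would be $\approx$ to $c$, a contradiction. So the class has score less than 1 before the scoring. It has at most one node in each of the two trees, and hence gains at most 2.

Next, every scoring adds at least $1/2$ to the score of the principal contexts. The root $r$ has a non-null child, so Lemma 3 applies. Consider the tree on the side given by that lemma. Its $K$ tips have distinct nonempty residuals, and at most $nm\le K/2$ of these lie in $F$. Each other tip lies in the subtree of a principal node different from $r$, and contributes $1/K$ to that node.

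The principal contexts have total score less than $3nm$. Thus there are fewer than $6nm\le6\nu m$ scorings, and $\nu$ is not doubled again. □

**Lemma 5.** *A counterexample of length at most $m$ causes a new stage or the addition of a node to a tree.*

*Proof.* Whenever the trees are complete, the following holds for $w\in T$ with $|c|+|w|\le m$:

$$(r,c)\Rightarrow^*w \iff w\in L[c]. \tag{2}$$

For $|w|=1$, this is the definition of the terminal rules. For $|w|\ge2$, remove one letter of $w$ on the side of $r$. This gives a word $w'\in T$ and a child $c'$ such that $w\in L[c]$ iff $w'\in L[c']$. If $c'$ is null, both sides of (2) are false. Otherwise the rule leads to a context with the same length and row as $c'$, and induction applies.

Suppose that, after the counterexample $w$, no stage is started and no node is added. Then the trees are complete for the new $T$. Every child that is now non-null is $\approx$ to a member of $H\cup X_r$ of positive length. That member was already non-null for the old $T$. So the child was also non-null and was $\approx$ to the same member. Children that are now null were null before. Hence the hypothesis is unchanged. By (2) it is correct on $w$, a contradiction. □

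**Theorem 3.** *The algorithm in Fig. 1 learns every strict deterministic linear language in time polynomial in $n$, $m$ and $|\Sigma|$, with size bound $96n^2m^4$.*

*Proof.* At the start of a stage, at most $6\nu m-1$ scorings have occurred since the last restart. Therefore

$$|H|\le1+2m(6\nu m-1)\le12\nu m^2.$$

Each tree has at most $1+(m-1)K\le2\nu m^2$ nodes. By Lemma 4, every hypothesis has size at most $24\nu^2m^4\le96n^2m^4$.

There are at most $m+\log_2(2n)$ restarts. Between two restarts, $|C|\le6\nu m\cdot2Km$. A stage ends with a restart, a scoring, or a proper refinement of the partition of $C$. So the number of stages is polynomial. Each stage adds at most $48\nu^2m^4$ nodes. By Lemma 5, the number of equivalence queries is polynomial.

Each counterexample adds at most $m^2$ words to $T$. All test words and contexts have length at most $m$, so all rows can be computed in polynomial time. The algorithm halts only after the answer "yes". □

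We can now state the main theorem.

**Theorem 4.** *Let $\gamma>0$. Without a representative sample, strict deterministic linear languages have a polynomial-query learner with size bound $O(n^\gamma m^d)$ for some constant $d$ if and only if $\gamma\ge2$.*

*Proof.* For $\gamma\ge2$, use Theorem 3. For $\gamma<2$, Corollary 1 gives runs in which $m\le n$ and the learner, with probability at least $1/2$, does not finish correctly within $2^{n^\delta}$ queries. For large $n$, this contradicts Definition 2. □

## 7 Conclusions

We have determined what a representative sample saves in exact learning of strict deterministic linear languages with hypotheses from the same class. With the sample, polynomially many queries suffice with hypotheses no larger than the target. Without it, the exponent of $n$ in the hypothesis size must be 2, even if any polynomial in the counterexample length is allowed. Every smaller exponent costs $2^{n^{\Omega(1)}}$ queries.

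The lower bound does not cover probabilistic learning from random examples, or hypotheses outside the class. We have not optimized the factor $m^4$ in Theorem 3, and we do not know whether any dependence on $m$ is needed. Two other questions remain open here. One is whether part 2 of Theorem 2 can be achieved in polynomial time. The other is how the necessary hypothesis size grows with the number of rules that a sample fails to cover.
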